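# Discovering Many Edges Can Be Easier Than Testing One: Minimax Margins for Partial Coherence Thresholds in Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krampe and Paparoditis (2022) test, for all pairs of components of a $p$-dimensional time series of length $n$, whether the maximum over frequencies of the partial coherence exceeds a threshold $\delta$. We determine, up to constants, the margin by which $k\le p/4$ pairs must exceed a fixed $\delta\in(0,1)$ for most of them to be discovered at a false discovery rate below $1/2$. The processes are Gaussian, with a well-conditioned spectral density whose inverse is sufficiently sparse. Error control is required when the autocovariances decay polynomially with order $\beta\ge1$, and power is required when they decay geometrically. For $\beta\le2$ the margin is
$$n^{-2/5}k^{-1/5}+\sqrt{\frac{\log n}{n}\,\log\frac{p\log n}{k}},$$
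and a similar formula holds for $\beta>2$. If error control is required only under geometric decay, the first term disappears. For $\beta\le2$, every procedure that is valid edge by edge, including the Benjamini–Hochberg rule with valid p-values, needs a margin of order $n^{-2/5}$ however large $k$ is. Almost all edges can therefore be discovered at margins polynomially smaller than any valid test of a single edge can detect.

## 1 Introduction

A graphical model for a multivariate time series joins two components when their partial coherence does not vanish (Dahlhaus, 2000). In applications such as brain connectivity, often only the edges of appreciable strength matter. Krampe and Paparoditis (2022), henceforth KP, therefore test for each pair whether the largest partial coherence over frequencies is at most a threshold $\delta$. They combine de-biased lag-window estimators with the thresholding rule of Liu (2013) to control the false discovery rate (FDR). They allow non-Gaussian processes with geometrically decaying dependence, and remark that polynomial decay can be accommodated.

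The edges that their analysis treats as detectable exceed $\delta$ by $2\sqrt{(M/n)\log(dq)}$. Here $q$ is the number of pairs, $d$ is the number of frequencies, and the truncation lag $M$ is at least of order $n^{1/5}$. This margin is of larger order than $n^{-2/5}$. We ask how far it can be reduced.

Later work on high-dimensional spectra concerns point null hypotheses. Chang et al. (2022) test for vanishing cross-spectra. Deb et al. (2026) test entries of the inverse spectral density at a fixed frequency, for Gaussian series whose autocovariances satisfy $\sum_l|l|\,\|\Gamma(l)\|<\infty$. Single threshold hypotheses about a supremum are studied by Bastian (2026), among others. We know of no lower bound for the multiple testing problem of KP.

Results for other models suggest that $n^{-2/5}$ is a barrier. This rate appears when an inequality is tested at a smooth extremum (Dümbgen and Spokoiny, 2001; Armstrong, 2015). Inference that is valid over a rough class generally cannot profit from additional smoothness (Low, 1997). Moreover, in the sparse Gaussian sequence model, discovering $k$ signals among $q$ requires $\sqrt{2\log(q/k)}$ standard errors, which is more than a single test needs (Arias-Castro and Chen, 2017; Abraham et al., 2024).

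We show that the barrier holds for single tests but fails for FDR control. Our setting is that of Gaussian processes with a well-conditioned spectral density and a sparse inverse, with $\delta>0$ fixed. We ask for error control under polynomial decay of order $\beta\ge1$, and for power under geometric decay, as in VARMA models. Put $\gamma=\max(\beta,2)$ and
$$a_k=(n\sqrt k)^{-\gamma/(2\gamma+1)},\qquad b_k=\sqrt{\frac{\log n}{n}\,\log\{\max(p/k,1)\log n\}},\qquad r_k=a_k+b_k. \tag{1}$$
For $k\le p/4$ edges and a level below $1/2$, the smallest margin that allows high power has the following order.

| Error guarantee | Required under | Minimax margin |
|---|---|---|
| Level of each single test | polynomial decay | $a_1$ |
| FDR | polynomial decay | $a_k+b_k$ |
| FDR | geometric decay | $b_k$ |

For example, let $\beta\le2$, $p=n$ and $k=\lfloor p/4\rfloor$. The first margin is then $n^{-2/5}$, and the other two are of order $\sqrt{\log n\log\log n/n}$. In general, validity under polynomial decay costs nothing in rate once $k\ge n^{1/\gamma}$.

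The reason is that a smooth partial coherence can be estimated at almost the parametric rate, so the edges are easy to locate. The difficulty is to exclude a rougher process in which the peak has been cut off at $\delta$. A single test must exclude this for its own edge. An FDR procedure need only exclude it for a fixed fraction of the edges, and a sum of squares can do that from much weaker evidence per edge.

Several ingredients are borrowed.

- Validating a smooth fit by estimating its squared error on fresh data is the idea behind honest confidence balls (Li, 1989; Robins and van der Vaart, 2006).
- Cai et al. (2014) obtain adaptation by requiring coverage only on average. Armstrong (2022), the closest work in spirit, shows that average level control can suffice for FDR control and suggests that power may be gained in nonparametric problems. Brennan et al. (2020) show that non-null hypotheses can be counted before they can be identified.
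- The factor $\log n/n$ is familiar for analytic functions (Golubev and Levit, 1996), and Zhao et al. (2019) exploit nulls that lie far from the boundary.
- Our lower bounds use mixtures and second moments, as in Ingster and Suslina (2003).

To our knowledge, the polynomial gain in $k$ and the matching bounds for it are new.

Section 2 introduces the model and the estimators, and Section 3 states the lower bounds and the procedures that attain them. Section 4 gives the properties of the estimators on which the procedures rest. All proofs are in the appendices.

**Convention.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. The superscript $H$ denotes conjugate transposition, and $e_u$ is the $u$th unit vector. The constant $C$ may change from line to line and depends only on the constants $\beta,\kappa,\delta,B$ below. "For large $n$" means for $n\ge n_0$, where $n_0$ may also depend on the error probabilities $\alpha,\varepsilon$. All $o(1)$ terms are uniform in $p,s,k,\mu$ and the process.

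## 2 Estimation of Partial Coherences

We observe $X_1,\dots,X_n$ from a centered stationary Gaussian process in $\mathbb R^p$ with $\Gamma(l)=EX_{t+l}X_t^\top$. Dropping the factor $1/(2\pi)$, write
$$f(\omega)=\sum_l\Gamma(l)e^{-\mathrm il\omega},\qquad \Theta=f^{-1}=(\theta_1,\dots,\theta_p).$$
For a pair $i=(u,v)$ with $u<v$, the complex partial coherence and its maximal modulus are
$$\rho_i=-\Theta_{uv}/\sqrt{\Theta_{uu}\Theta_{vv}},\qquad R_i=\max_\omega|\rho_i(\omega)|.$$

Let $\mathcal F$ be the class of processes for which
$$\sum_l(1+|l|)^\beta\|\Gamma(l)\|\le B,\qquad \sup_\omega\|\Theta(\omega)\|\le B,$$
and every $\theta_u(\omega)$ has at most $s$ nonzero entries. Let $\mathcal G\subset\mathcal F$ consist of those that also satisfy $\sum_le^{\kappa|l|}\|\Gamma(l)\|\le B$. Geometric decay of $\|\Gamma(l)\|$ is the second-order counterpart of Assumption 1 of KP.

**Assumption 1.** The constants $\delta\in(0,1)$, $\beta\ge1$, $\kappa>0$ and $B\ge3^\beta+e^{2\kappa}+2/(1-\delta)$ are fixed.

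**Assumption 2.** $2\le s\le p$ and $s\log(pn)\le n^{1/2-1/(4\beta)}$.

The lower bound on $B$ only ensures that the classes contain our examples.

Put $m=\lfloor n/5\rfloor$. Segment $j\in\{0,1,2\}$ consists of the times $I_j=\{2jm+1,\dots,(2j+1)m\}$. For a lag window $w$, define
$$\hat f^{(j)}_w(\omega)=\frac1m\sum_{t,t'\in I_j}w(t-t')e^{-\mathrm i(t-t')\omega}X_tX_{t'}^\top,\qquad f_w(\omega)=\sum_lw(l)\Gamma(l)e^{-\mathrm il\omega}.$$
We write $\hat f_M$ for the estimator from segment 0 with $w(l)=1\{|l|\le M\}$. Estimators are computed on the grid $\Omega=\{2\pi j/n:0\le j<n\}$.

The initial estimator is a variant of CLIME (Cai et al., 2011). Let $|x|_s$ be the Euclidean norm of the $s$ entries of $x$ of largest modulus. Set $M_0=\lceil n^{1/(4\beta)}\rceil$ and $\lambda=C_\lambda n^{-1/4}$, where the constant $C_\lambda$ is fixed in Appendix A. The columns of $\hat\Theta(\omega)$ solve the convex programs
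$$\hat\theta_u(\omega)\in\arg\min\{\|x\|_1:\ |\hat f_{M_0}(\omega)x-e_u|_s\le\lambda\}. \tag{2}$$

We de-bias as in Janková and van de Geer (2015), using the affine map
$$\mathcal D_\omega(F)=\hat\Theta(\omega)+\hat\Theta(\omega)^H-\hat\Theta(\omega)^HF\,\hat\Theta(\omega).$$
Let $L=\lceil\kappa^{-1}\log n\rceil$ and $\tilde\Theta(\omega)=\mathcal D_\omega(\hat f_L(\omega))$, and let $\tilde\rho_i$ be the partial coherence formed from $\tilde\Theta$. The estimated peak frequency and the estimated excess over the threshold are
$$\hat\omega_i\in\arg\max_{\omega\in\Omega}|\tilde\rho_i(\omega)|,\qquad y_i=|\tilde\rho_i(\hat\omega_i)|-\delta .$$
Ties are broken by a fixed measurable rule. If (2) is infeasible or some $\tilde\Theta_{uu}(\omega)\le0$, the procedures below reject nothing.

## 3 Testing

Let $\mathcal H_0=\{i:R_i\le\delta\}$ and $\mathcal H(\mu)=\{i:R_i\ge\delta+\mu\}$. A procedure is a data-dependent, possibly randomized, set $\mathcal R$ of rejected pairs. Its FDR and its power at margin $\mu$ are
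$$\mathrm{FDR}_f=E_f\frac{|\mathcal R\cap\mathcal H_0|}{\max(|\mathcal R|,1)},\qquad \mathrm{Pow}_f(\mu)=E_f\frac{|\mathcal R\cap\mathcal H(\mu)|}{|\mathcal H(\mu)|}.$$

The polynomial lower bounds hold at one explicit moving average process of order two. Let $f^*_{k,\mu}$ be block diagonal, with $k$ blocks
$$\begin{pmatrix}1&g\\ g&1\end{pmatrix},\qquad g(\omega)=(\delta+\mu)\sin^2\omega, \tag{3}$$
and with the identity on the other coordinates. For small $\mu>0$ it belongs to $\mathcal G$, and $\mathcal H(\mu)$ consists of the $k$ blocks.

### 3.1 Single Hypotheses

A procedure has *edgewise level* $\alpha$ if $P_f(i\in\mathcal R)\le\alpha$ for all $f\in\mathcal F$ and $i\in\mathcal H_0$. This covers all procedures that control the familywise error on $\mathcal F$. It also covers the rule of Benjamini and Hochberg (1995) applied to p-values that are valid on $\mathcal F$, since that rule never rejects a p-value above $\alpha$.

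To construct a test, we replace the null hypothesis by a linear inequality. For $i=(u,v)$ with $y_i>0$, put $d_u=\tilde\Theta_{uu}(\hat\omega_i)$, $d_v=\tilde\Theta_{vv}(\hat\omega_i)$ and $z=\tilde\rho_i(\hat\omega_i)/|\tilde\rho_i(\hat\omega_i)|$. For Hermitian $F$, let
$$\ell_i(F)=-\frac{\operatorname{Re}(\bar zF_{uv})}{\sqrt{d_ud_v}}-\frac\delta2\Big(\frac{F_{uu}}{d_u}+\frac{F_{vv}}{d_v}\Big).$$
Then $\ell_i(\tilde\Theta(\hat\omega_i))=y_i$. By the inequality of arithmetic and geometric means,
$$\ell_i(\Theta(\omega))\le0\quad\text{for all }\omega\text{ whenever }i\in\mathcal H_0. \tag{4}$$

Given a resolution $r\in(0,1]$, put $M=\lceil r^{-1/\gamma}\rceil$. If $\beta>2$, take $w(l)=1\{|l|\le M\}$. If $\beta\le2$, take $w(l)=K(l/M)$, where $K$ is the Parzen kernel. This kernel is even, positive definite and supported on $[-1,1]$, and it satisfies $0\le1-K(x)\le6x^2$. Define
$$Z_i^{(j)}=\ell_i\big(\mathcal D_{\hat\omega_i}(\hat f_w^{(j)}(\hat\omega_i))\big),\qquad j=1,2. \tag{5}$$

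**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\alpha,\varepsilon\in(0,1)$. There are constants $c,A>0$ such that the following hold for large $n$.*

*(i) If $1\le k\le p/2$ and $0<\mu\le ca_1$, every procedure of edgewise level $\alpha$ has $\mathrm{Pow}_f(\mu)\le\alpha+\varepsilon$ at $f=f^*_{k,\mu}$.*

*(ii) Take $r=a_1$ and reject $i$ when $y_i>0$ and $Z_i^{(1)}\ge Aa_1$. This procedure has edgewise level $\alpha$. Moreover, $P_f(i\in\mathcal R)\ge1-\varepsilon$ for all $f\in\mathcal G$ and $i\in\mathcal H(2Aa_1)$.*

### 3.2 Multiple Hypotheses

The next theorem limits every procedure that controls the FDR. Like Theorem 1(i), it applies a fortiori to larger classes containing non-Gaussian processes.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\alpha,\varepsilon\in(0,1)$. There is a constant $c>0$ such that the following hold for large $n$.*

*(i) Let $1\le k\le p/2$ and $0<\mu\le ca_k$. If $\sup_{\mathcal F}\mathrm{FDR}_f\le\alpha$, then $P_f(\mathcal R\ne\emptyset)\le\alpha+\varepsilon$ at $f=f^*_{k,\mu}$.*

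*(ii) Let $1\le k\le p/4$ and $0<\mu\le cb_k$. If $\sup_{\mathcal G}\mathrm{FDR}_f\le\alpha$, there is $f\in\mathcal G$ with $|\mathcal H(\mu)|=k$ and $\mathrm{Pow}_f(\mu)\le2\alpha+\varepsilon$.*

Both bounds are attained by the following procedure. It has a tuning constant $A$ and uses neither $k$ nor $\mu$.

**Step 1.** Compute $\hat\omega_i$ and $y_i$ for all pairs from segment 0.

**Step 2.** Let $\hat k$ be the largest $j\ge1$ with $\#\{i:y_i\ge Ar_j\}\ge j$. If there is none, reject nothing. Otherwise let $\mathcal C=\{i:y_i\ge Ar_{\hat k}\}$ be the set of candidates. Since $r_j$ is nonincreasing in $j$, we have $|\mathcal C|=\hat k$.

**Step 3.** With $r=r_{\hat k}$ in (5), compute
$$\hat D=\sum_{i\in\mathcal C}(Z_i^{(1)}-y_i)(Z_i^{(2)}-y_i). \tag{6}$$

**Step 4.** Reject all of $\mathcal C$ if $\hat D\le A\hat kr^2$. Otherwise reject nothing.

The standard deviation of an individual $Z_i^{(j)}$ may be far larger than the margin. Steps 3 and 4 check only that the smooth fit is accurate on average over the candidates.

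**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\alpha,\varepsilon\in(0,1)$. For a sufficiently large constant $A$ and for large $n$, the following hold.*

*(i) Steps 1–4 give $\sup_{\mathcal F}\mathrm{FDR}_f\le\alpha$. For all $k\ge1$, all $\mu\ge4Ar_k$ and all $f\in\mathcal G$ with $|\mathcal H(\mu)|\ge k$, they give $\mathrm{Pow}_f(\mu)\ge1-\varepsilon$.*

*(ii) Replace $r_j$ by $b_j$ in Step 2, and reject $\mathcal C$ without carrying out Steps 3 and 4. Then $\sup_{\mathcal G}\mathrm{FDR}_f\le\alpha$, and the power statement in (i) holds for all $\mu\ge4Ab_k$.*

Theorems 1–3 establish the table in Section 1 for any required power strictly between $2\alpha$ and $1$.

The upper bounds are proved only for Gaussian processes and for the full frequency range. Their tuning constants depend on $\beta,\kappa,\delta,B$, and we have not calibrated them for finite samples. No power is claimed on $\mathcal F\setminus\mathcal G$. However, the false discovery proportion of a union of two rejection sets is at most the sum of their proportions. Steps 1–4 can therefore be combined with any other valid procedure by splitting $\alpha$.

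## 4 Asymptotic Considerations

Let $\mathcal B=\{i:R_i\ge\delta/2\}$. Lemma 7 below shows that $|\mathcal B|\le Cp$, which is why $b_k$ involves $p$ rather than the number of pairs. For $i=(u,v)$, put
$$\Delta_i=\frac1n+\max_{\omega\in\Omega}\ \max_{a,b\in\{u,v\}}|\tilde\Theta_{ab}(\omega)-\Theta_{ab}(\omega)|.$$

**Proposition 4.** *Let Assumptions 1 and 2 hold, let $f\in\mathcal F$ and let $n$ be large. There is an event $\mathcal E$, determined by segment 0 and of probability $1-o(1)$, on which the following hold.*

*(a) $\|\hat\theta_u(\omega)-\theta_u(\omega)\|\le Cn^{-1/4}$ and $\|\hat\theta_u(\omega)\|_1\le B\sqrt s$ for all $u$ and all $\omega\in\Omega$.*

*(b) All $\tilde\Theta_{uu}(\omega)$ lie in $[1/(2B),2B]$. Every pair satisfies $|y_i-(R_i-\delta)|\le C\Delta_i$, and $y_i>0$ implies $i\in\mathcal B$.*

*(c) If $f\in\mathcal G$, then $\sum_{i\in S}\Delta_i^2\le C|S|\,b_{|S|}^2$ for every nonempty $S\subset\mathcal B$.*

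*In addition, if $f\in\mathcal G$, every pair satisfies $E[\Delta_i^21_{\mathcal E}]\le C(\log n)^2/n$.*

Next, let a nonempty set $\mathcal C\subset\{i:y_i>0\}$ and a resolution $r$ be chosen from segment 0, with $\max(a_{|\mathcal C|},n^{-1/2})\le r\le1$. Define $Z_i^{(j)}$ and $\hat D$ by (5) and (6), and put
$$\zeta_i=\ell_i\big(\mathcal D_{\hat\omega_i}(f_w(\hat\omega_i))\big),\qquad D=\sum_{i\in\mathcal C}(\zeta_i-y_i)^2,\qquad \tau=|\mathcal C|\,r^2 .$$
Let $E_0$ denote expectation given segment 0.

**Proposition 5.** *Under the conditions of Proposition 4, there is an event $\mathcal E'$ of probability $1-o(1)$ such that the following hold on $\mathcal E$ for all $i\in\mathcal C$.*

*(a) If $i\in\mathcal H_0$, then $\zeta_i\le Cr$.*

*(b) If $f\in\mathcal G$, then $|\zeta_i-y_i|\le C(r+\Delta_i)$.*

*(c) $E_0[(Z_i^{(1)}-\zeta_i)^21_{\mathcal E'}]\le C\tau$ and $E_0[|\hat D-D|1_{\mathcal E'}]\le C(\tau+\sqrt{\tau D})$.*

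For $\beta<2$, the smoothing bias can be much larger than $r$. Part (a) still holds because (4) is preserved by averaging over frequencies with nonnegative weights. This is why the rates are the same for all $\beta\in[1,2]$.

## Appendix A: Auxiliary Results

### A.1 Error bounds for the de-biased estimator

Let $\mathbf X_j\in\mathbb R^{mp}$ stack the observations of segment $j$. On $\mathcal F$, the covariance matrix of any finite set of observations has its eigenvalues in $[1/B,B]$.

Let $w$ be a possibly complex window with $|w|\le1$, supported on $|l|\le M$, where $1\le M<m$. For any $p\times p$ matrix $G$,
$$\operatorname{tr}\big(G\hat f_w^{(j)}(\omega)\big)=m^{-1}\mathbf X_j^\top(T_\omega\otimes G)\mathbf X_j,\qquad \|T_\omega\|\le3M,\quad \|T_\omega\|_F^2\le3mM, \tag{7}$$
where $(T_\omega)_{t't}=w(t-t')e^{-\mathrm i(t-t')\omega}$. Also,
$$\|E\hat f_w^{(j)}-f_w\|\le m^{-1}\sum_l|l|\,\|\Gamma(l)\|\le B/m. \tag{8}$$
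For a matrix function $F$, let $\|F\|_{(s)}$ be the supremum of $|x^HF(\omega)x'|$ over all $\omega$ and all $s$-sparse unit vectors $x,x'$.

**Lemma 6.** *Let $f\in\mathcal F$ and $F=\hat f_w^{(0)}-E\hat f_w^{(0)}$. For fixed $\omega$, fixed unit vectors $x,x'$ and $2\le q\le n/M$,*
$$(E|x^HF(\omega)x'|^q)^{1/q}\le C\sqrt{qM/n}.$$
*If $sM\log(pn)\le n$, then $\|F\|_{(s)}\le C\sqrt{sM\log(pn)/n}$ with probability at least $1-1/n$.*

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to real and imaginary parts. For a centered Gaussian vector $\mathbf X$ whose covariance has norm at most $B$, and a complex matrix $Q$, it gives
$$P\{|\mathbf X^\top Q\mathbf X-E\mathbf X^\top Q\mathbf X|>C(\|Q\|_F\sqrt t+\|Q\|t)\}\le4e^{-t}.$$
By (7), $|x^HF(\omega)x'|$ exceeds $C(\sqrt{Mt/n}+Mt/n)$ with probability at most $4e^{-t}$. Integration proves the moment bound.

For the second claim, take a $1/4$-net of size at most $9^{2s}$ in the unit sphere of each of the at most $p^s$ supports. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $M$ is at most twice its maximum on $16M$ equispaced points. A union bound with $t=Cs\log(pn)$ completes the proof. ∎

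For a periodic $C^1$ function $g$ and $q\ge2$, the fundamental theorem of calculus gives
$$\sup|g|^q\le\frac1{2\pi}\int_{-\pi}^{\pi}|g|^q+q\int_{-\pi}^{\pi}|g|^{q-1}|g'|. \tag{9}$$

**Lemma 7.** *For $f\in\mathcal F$ we have $\|\Theta'\|\le B^3$, and $\sum_b\sup_\omega|x^H\theta_b(\omega)|^2\le C\|x\|^2$ for all $x\in\mathbb C^p$. Each coordinate belongs to at most $C$ pairs of $\mathcal B$.*

*Proof.* We have $\|f'\|\le B$ and $\Theta'=-\Theta f'\Theta$. Apply (9) with $q=2$ to $x^H\theta_b$ and sum over $b$. The sum is at most $\int(2\|\Theta x\|^2+\|\Theta'x\|^2)\le C\|x\|^2$. Since $\Theta_{uu}\ge1/B$, a pair $(u,v)\in\mathcal B$ has $\sup|\Theta_{uv}|\ge\delta/(2B)$. Taking $x=e_u$ proves the last claim. ∎

*Proof of Proposition 4.* Put $\sigma=\sqrt{L/n}$, $F_0=\hat f_{M_0}-f$ and $F_L=\hat f_L-E\hat f_L$. The bias of $\hat f_{M_0}$ has norm at most $B/m+BM_0^{-\beta}$. By Lemma 6 and Assumption 2, with probability at least $1-2/n$,
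$$\|F_0\|_{(s)}\le C_0n^{-1/4},\qquad \|F_L\|_{(s)}\le Cn^{1/4}\sigma. \tag{10}$$
Set $C_\lambda=BC_0$ and suppose that (10) holds.

(a) The vector $\theta_u$ is feasible in (2), so $\|\hat\theta_u\|_1\le\|\theta_u\|_1\le B\sqrt s$. It follows that $x=\hat\theta_u-\theta_u$ has at least half of its $\ell_1$ norm on the support of $\theta_u$. Hence $\|x\|_1\le2\sqrt s\|x\|$.

Group the entries of $x$ into blocks of size $s$, in order of decreasing modulus. This writes $x$ as a sum of $s$-sparse vectors whose norms add up to at most $\|x\|+\|x\|_1/\sqrt s\le3\|x\|$. Since $|\hat f_{M_0}x|_s\le2\lambda$,
$$\|x\|^2/B\le|x^H\hat f_{M_0}x|+|x^HF_0x|\le6\lambda\|x\|+9C_0n^{-1/4}\|x\|^2 .$$
This proves (a).

(b) Expanding the product shows that, for all $\omega\in\Omega$ and all $\nu$,
$$\mathcal D_\omega(f(\nu))=\Theta(\nu)-(\hat\Theta(\omega)-\Theta(\nu))^Hf(\nu)(\hat\Theta(\omega)-\Theta(\nu)).$$
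By (a) and Lemma 7,
$$\|\mathcal D_\omega(f(\nu))-\Theta(\nu)\|_{\max}\le C(n^{-1/2}+|\nu-\omega|^2),\qquad \|\mathcal D_\omega(F)-\mathcal D_\omega(G)\|_{\max}\le C\|F-G\|. \tag{11}$$

The sparse decomposition in (a), together with (10), gives $|\hat\theta_a^HF_L\hat\theta_b-\theta_a^HF_L\theta_b|\le C\sigma$. Let $W_i$ be the supremum of $|\theta_a^HF_L\theta_b|$ over all $\omega$ and $a,b\in\{u,v\}$. Then
$$\Delta_i\le W_i+C\sigma+C\sup_\omega\|E\hat f_L-f\|. \tag{12}$$
The last term is at most $C/L$ on $\mathcal F$ and at most $C/n$ on $\mathcal G$.

Since $W_i\le Cn^{1/4}\sigma$, we obtain $\max_i\Delta_i\le C/\log n$. Part (b) now follows from three facts: $\Theta_{uu}\in[1/B,B]$; the partial coherence is a Lipschitz function of the entries in this range; and restricting its maximum to $\Omega$ costs at most $C/n$.

(c) Let $f\in\mathcal G$ and $Y=\theta_a^HF_L\theta_b$. The derivative of $F_L$ is $L$ times a centered lag-window estimator with weights bounded by one. For $2\le q\le n/L$, Lemmas 6 and 7 therefore bound the $L^q$ norms of $Y(\omega)$ and $Y'(\omega)$ by $C\sigma\sqrt q$ and $CL\sigma\sqrt q$. By (9) and Hölder's inequality,
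$$EW_i^q\le L(C\sigma\sqrt q)^q .$$
With $q=2$, this and (12) prove the last assertion of the proposition.

Since $|\mathcal B|\le Cp$, Markov's inequality gives a constant $C_1$ such that
$$\sum_{i\in\mathcal B}W_i^q\le pL(C_1\sigma\sqrt q)^q \tag{13}$$
with probability at least $1-e^{-q}$. Let $\mathcal E$ be the event that (10) holds and that (13) holds for all integers $q$ between $\log\log n$ and $\log(pn)+1$. Its probability is $1-o(1)$.

For nonempty $S\subset\mathcal B$, choose $q=\lceil\log\{\max(p/|S|,1)\log n\}\rceil$. On $\mathcal E$,
$$\Big(|S|^{-1}\sum_{i\in S}W_i^2\Big)^{1/2}\le(pL/|S|)^{1/q}\,C_1\sigma\sqrt q\le Cb_{|S|}.$$
Together with (12), this proves (c). ∎

### A.2 Bias and covariance of the validation statistics

*Proof of Proposition 5.* Write $k=|\mathcal C|$. The conditions on $r$ imply
$$M^{-\gamma}\le r,\qquad M\le2n^{1/4},\qquad M/n\le2\sqrt k\,r^2,\qquad k/n\le\tau. \tag{14}$$
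By Proposition 4(b), $\mathcal C\subset\mathcal B$ and $|\ell_i(F)|\le C\|F\|_{\max}$.

(a) If $\beta>2$, then $\|f_w-f\|\le BM^{-\beta}\le Br$, and the claim follows from (4) and (11).

If $\beta\le2$, positive definiteness gives a probability measure $\Pi$ on $[-\pi,\pi]$ with $w(l)=\int e^{-\mathrm il\nu}\,\Pi(d\nu)$. Hence $f_w(\omega)=\int f(\omega+\nu)\,\Pi(d\nu)$, and
$$\int\nu^2\,\Pi(d\nu)\le\frac{\pi^2}2\,(1-w(1))\le CM^{-2}.$$
The map $\ell_i\circ\mathcal D_{\hat\omega_i}$ is affine. Therefore (11) and (4) give
$$\zeta_i\le\int\big\{\ell_i(\Theta(\hat\omega_i+\nu))+C(n^{-1/2}+\nu^2)\big\}\,\Pi(d\nu)\le Cr .$$

(b) On $\mathcal G$, both windows satisfy $\|f_w-f\|\le CM^{-\gamma}$. By (11), $|\zeta_i-\ell_i(\Theta(\hat\omega_i))|\le Cr$. Also $|\ell_i(\Theta(\hat\omega_i))-y_i|\le C\Delta_i$, because $y_i=\ell_i(\tilde\Theta(\hat\omega_i))$.

(c) *Decoupling the segments.* Put
$$\xi_1=E[\mathbf X_1\mid\mathbf X_0],\qquad \xi_2=E[\mathbf X_2\mid\mathbf X_0,\mathbf X_1],\qquad \mathbf Y_j=\mathbf X_j-\xi_j .$$
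The Gaussian vectors $\mathbf X_0,\mathbf Y_1,\mathbf Y_2$ are independent, and $\mathbf Y_j$ is independent of $(\mathbf X_0,\xi_j)$. The cross-covariance of a segment with the earlier ones has norm at most $\sum_{|l|>m}\|\Gamma(l)\|\le B/m$. Hence $\|\operatorname{Cov}\xi_j\|\le B^3/m^2$.

Let $\mathcal E_j$ be the event that all entries of $\xi_j$ are at most $C\sqrt{\log(pn)}/n$ in modulus. For suitable $C$, a union bound shows that $\mathcal E'=\mathcal E_1\cap\mathcal E_2$ has probability $1-o(1)$.

Condition on $\mathbf X_0$, on the event $\mathcal E$. By (7), $Z_i^{(j)}$ is a constant minus $\mathbf X_j^\top Q_i\mathbf X_j$, where
$$Q_i=m^{-1}\operatorname{Re}(T_{\hat\omega_i}\otimes G_i),\qquad G_i=\sum_{a,b\in\{u,v\}}g_{ab}\,\hat\theta_a(\hat\omega_i)\hat\theta_b(\hat\omega_i)^H .$$
Here $G_i$ is Hermitian and $|g_{ab}|\le C$, so $Q_i$ is real and symmetric. Write $Z^{(j)}=\zeta+N_j+\Xi_j$ in $\mathbb R^k$, where
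$$N_{j,i}=-\big(\mathbf Y_j^\top Q_i\mathbf Y_j-E_0\mathbf Y_j^\top Q_i\mathbf Y_j\big).$$
By (8), the remainder is
$$\Xi_{j,i}=-2\xi_j^\top Q_i\mathbf Y_j-\xi_j^\top Q_i\xi_j+\operatorname{tr}(Q_i\operatorname{Cov}\xi_j)+O(1/n).$$

On $\mathcal E_j$, the $p$-dimensional block $\xi_{j,t}$ at each time $t$ satisfies
$$|\hat\theta_a^H\xi_{j,t}|\le C\sqrt{s\log(pn)}/n\le Cn^{-3/4}.$$
Consequently, $\|Q_i\xi_j\|\le CMn^{-5/4}\le C/n$ and $|\xi_j^\top Q_i\xi_j|\le CMn^{-3/2}\le C/n$. The trace term is at most $CM/n^2$, because $Q_i$ has trace norm at most $CM$. By the independence of $\mathbf Y_j$ and $(\mathbf X_0,\xi_j)$,
$$E_0[\|\Xi_j\|^21_{\mathcal E_j}]\le Ck/n^2. \tag{15}$$

*The covariance of the main term.* Given $\mathbf X_0$, the vectors $N_1$ and $N_2$ are centered and independent. Let $V_j$ be the conditional covariance of $N_j$. For $x\in\mathbb R^k$, the variance formula for Gaussian quadratic forms and (7) give
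$$x^\top V_jx\le2B^2\Big\|\sum_ix_iQ_i\Big\|_F^2\le\frac{CM}n\sum_{i,i'}|x_ix_{i'}|\,|\operatorname{tr}G_iG_{i'}|.$$
Moreover,
$$|\operatorname{tr}G_iG_{i'}|\le C\sum_{a\in i,\,b\in i'}|\hat\theta_a(\hat\omega_i)^H\hat\theta_b(\hat\omega_{i'})|^2\le C\sum_{a\in i,\,b\in i'}\sup_\omega|\hat\theta_a(\hat\omega_i)^H\theta_b(\omega)|^2+Cn^{-1/2}.$$
Each coordinate $b$ occurs in at most $C$ pairs of $\mathcal C$. By Lemma 7, the sum over $i'$ is therefore at most $C(1+kn^{-1/2})$. It follows that
$$\|V_j\|\le C(M/n)(1+kn^{-1/2}),\qquad \operatorname{tr}V_j\le CkM/n .$$
By (14),
$$\|V_j\|_F^2\le\|V_j\|\operatorname{tr}V_j\le C(M/n)^2(k+k^2n^{-1/2})\le C\tau^2. \tag{16}$$

*Conclusion.* The first claim in (c) follows from (15) and (16). For the second, expand
$$\hat D=(\zeta-y+N_1+\Xi_1)^\top(\zeta-y+N_2+\Xi_2).$$
By (16), we have $E_0|(\zeta-y)^\top N_j|\le C\sqrt{\tau D}$ and $E_0|N_1^\top N_2|\le(\operatorname{tr}V_1V_2)^{1/2}\le C\tau$. For the terms containing some $\Xi_j$, use (15), the bound $E_0\|N_j\|^2\le Ck$ and the Cauchy–Schwarz inequality. On $\mathcal E'$ they contribute at most $C(\sqrt D+\sqrt k)\sqrt k/n\le C(\sqrt{\tau D}+\tau)$. ∎

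### A.3 Likelihood ratios

Let $g$ be real, even and continuous, with Fourier coefficients $\hat g(l)$ and $\sup|g|\le\bar\delta:=(1+\delta)/2$. Let $P_g$ be the law of $n$ observations of the bivariate Gaussian process with spectral density $\left(\begin{smallmatrix}1&g\\ g&1\end{smallmatrix}\right)$. Its partial coherence is $g$, and its inverse spectral density has norm at most $2/(1-\delta)$.

The covariance matrix of $P_g$ is $\Sigma_g=I+S(g)$, where
$$S(g)=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\big(\hat g(t-t')\big)_{t,t'\le n}.$$
For a real even perturbation $\phi$, put $U_\phi=\Sigma_g^{-1/2}S(\phi)\Sigma_g^{-1/2}$ and $\Lambda_\phi=dP_{g+\phi}/dP_g$. The usual bounds for Toeplitz matrices give
$$\|U_\phi\|\le C\sup|\phi|,\qquad \|U_\phi\|_F^2\le Cn\int\phi^2. \tag{17}$$

**Lemma 8.** *If $\|U_\phi\|\le1/2$ and $\|U_\psi\|\le1/2$, then*
$$\big|\log E_g\Lambda_\phi\Lambda_\psi-\tfrac12\operatorname{tr}U_\phi U_\psi\big|\le\|U_\phi U_\psi\|_F^2 .$$
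*If $\|U_\phi\|_F\le1/2$, then $E_g(\log\Lambda_\phi)^4\le C\|U_\phi\|_F^4$.*

*Proof.* Gaussian integration gives $E_g\Lambda_\phi\Lambda_\psi=\det(I-U_\phi U_\psi)^{-1/2}$. The logarithm of this is $\sum_{j\ge1}\operatorname{tr}\{(U_\phi U_\psi)^j\}/(2j)$. For $j\ge2$, the trace is at most $4^{2-j}\|U_\phi U_\psi\|_F^2$ in modulus, which proves the first claim.

Let $\lambda_j$ be the eigenvalues of $U_\phi$, and let $z_j$ be independent standard normal variables. Under $P_g$, the variable $2\log\Lambda_\phi$ has the law of
$$\sum_j\frac{\lambda_j}{1+\lambda_j}(z_j^2-1)+\sum_j\Big\{\frac{\lambda_j}{1+\lambda_j}-\log(1+\lambda_j)\Big\}.$$
The first sum has fourth moment at most $C\|U_\phi\|_F^4$. The second is at most $C\|U_\phi\|_F^2$ in modulus. ∎

## Appendix B: Proofs of Main Results

### B.1 Lower bounds

*Proof of Theorem 2(i).* Put $\eta=\varepsilon/8$, and let $g$ be as in (3). Fix an even $C^\infty$ function $\psi$ with $0\le\psi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a constant $h_0\ge2/\sqrt\delta$, define on $[-\pi,\pi]$
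$$\phi(\omega)=\mu\,\psi\Big(\frac{\omega-\pi/2}h\Big)+\mu\,\psi\Big(\frac{\omega+\pi/2}h\Big),\qquad h=h_0\mu^{1/\gamma}.$$
We take $c\le1$, so that $\mu=o(1)$ and $h=o(1)$.

If $g(\omega)>\delta$, then $\cos^2\omega<\mu/\delta$, so $\omega$ is within $2\sqrt{\mu/\delta}\le h$ of $\pm\pi/2$. Hence $-\mu\le g-\phi\le\delta$, and a block with partial coherence $g-\phi$ is null.

Since $\psi$ is smooth, $|\hat\phi(l)|\le C\mu h(1+h|l|)^{-\beta-2}$. Therefore
$$\sum_l(1+|l|)^\beta|\hat\phi(l)|\le C\mu h^{-\beta}\le Ch_0^{-\gamma}.$$
Choose $h_0$ so large that the right side is at most $\eta$.

*The prior.* Let $t_1,\dots,t_k$ be independent, equal to $-1$ with probability $1-\eta$ and to $(1-\eta)/\eta$ otherwise. Then $Et_i=0$. Replace $g$ by $g+t_i\phi$ in block $i$ of $f^*_{k,\mu}$. Thus most peaks are cut off, while a few are raised so that the average is unchanged.

For large $n$, we have $\sup|g+t_i\phi|\le\bar\delta$ and
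$$\|\Gamma(l)\|\le1\{l=0\}+|\hat g(l)|+|\hat\phi(l)|/\eta .$$
By Assumption 1, all these processes belong to $\mathcal F$. Let $Q$ be the mixture law of the data, and let $P^*$ be the law under $f^*_{k,\mu}$.

*The mixture is close to $P^*$.* Put $\vartheta=\|U_\phi\|_F$. By (17) and $\mu\le ca_k$,
$$\vartheta^2\le Ch_0\,n\mu^{2+1/\gamma}\le Ch_0c^2/\sqrt k. \tag{18}$$
Hence $x:=k\vartheta^4/\eta^4$ can be made as small as we wish by the choice of $c$.

Let $t,t'$ be independent copies of $t_1$. By Lemma 8, the second moment of the mixture likelihood ratio of one block is at most
$$E\exp\big(tt'\vartheta^2/2+\vartheta^4/\eta^4\big)\le1+C\vartheta^4/\eta^4 .$$
The term of order $\vartheta^2$ vanishes because $Ett'=0$. The blocks are independent, so $E^*(dQ/dP^*)^2\le e^{Cx}$. The total variation distance between $Q$ and $P^*$ is therefore at most $C\sqrt x$.

*Under the mixture, rejections are mostly false.* Let $\mathcal A$ be the event that $|\log\Lambda_{t\phi}|\le1/4$ in all $k$ blocks, for both values of $t$. By Lemma 8 and Markov's inequality, $P^*(\mathcal A^c)\le Cx$.

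On $\mathcal A$, the two likelihoods of each block differ by a factor of less than two. Each block is then null with posterior probability at least $1-2\eta$, and all other pairs are null with certainty. Averaging the FDR bound over the prior gives
$$\alpha\ge(1-2\eta)\,Q(\{\mathcal R\ne\emptyset\}\cap\mathcal A).$$
Consequently, $P^*(\mathcal R\ne\emptyset)\le\alpha+2\eta+C\sqrt x+Cx$. This is at most $\alpha+\varepsilon$ for small $c$. ∎

*Proof of Theorem 1(i).* With the same $\phi$, replace $g$ by $g-\phi$ in block $i$ only. The resulting process belongs to $\mathcal F$ and has $i\in\mathcal H_0$. For $\mu\le ca_1$, the calculation in (18) gives $\vartheta^2\le Ch_0c^2$. By Lemma 8, the total variation distance of its law from $P^*$ is at most $C\vartheta$. Hence $P^*(i\in\mathcal R)\le\alpha+\varepsilon$ for small $c$. Averaging over the $k$ blocks completes the proof. ∎

*Proof of Theorem 2(ii).* Put $d=\lfloor p/(2k)\rfloor\ge2$ and $J=\lfloor(\log n)/(8\kappa)\rfloor$. For $1\le j\le J$, let $\omega_j=2\pi j/(2J+1)$ and
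$$\phi_j(\omega)=\frac{2\mu}{2J+1}\sum_{|l|\le J}\cos(l\omega_j)e^{-\mathrm il\omega}.$$
These functions are real, even and mutually orthogonal. They satisfy
$$\phi_j(\omega_j)=\mu,\qquad \sup|\phi_j|\le2\mu,\qquad |\hat\phi_j(l)|\le\mu/J,\qquad \sum_l\hat\phi_j(l)^2\le\mu^2/J .$$
For $c\le1$, Assumption 2 gives $n\mu^4\le(\log n)^2n^{-1/(2\beta)}=o(1)$.

*The prior.* Form $k$ groups of $d$ independent bivariate blocks, each with constant partial coherence $\delta$. Any remaining coordinates are independent white noise. Independently in each group, choose one block and one index $j$ uniformly at random, and give that block the partial coherence $\delta+\phi_j$.

Then $\|\Gamma(l)\|\le2\cdot1\{l=0\}+(\mu/J)1\{|l|\le J\}$. Since $\mu e^{\kappa J}=o(1)$ and $\mu J^\beta=o(1)$, every such process belongs to $\mathcal G$ for large $n$. The $k$ chosen blocks form $\mathcal H(\mu)$, and all other pairs are null.

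*The likelihood ratio of one block.* Take $g\equiv\delta$ in Section A.3. Then $U_{\phi_j}$ is the Kronecker product of a fixed $2\times2$ matrix with the Toeplitz matrix of $\phi_j$. Hence $\operatorname{tr}U_{\phi_j}U_{\phi_{j'}}$ is a fixed positive multiple of $\sum_l(n-|l|)\hat\phi_j(l)\hat\phi_{j'}(l)$. By orthogonality and (17),
$$\operatorname{tr}U_{\phi_j}U_{\phi_{j'}}\le C(n\mu^2/J)\,1\{j=j'\}+C\mu^2,\qquad \|U_{\phi_j}U_{\phi_{j'}}\|_F^2\le Cn\mu^4=o(1).$$
The condition $\mu\le cb_k$ gives $n\mu^2/J\le Cc^2\log(dJ)$. Let $v$ be the variance of $\Lambda=J^{-1}\sum_j\Lambda_{\phi_j}$ under $P_\delta$. For small $c$, Lemma 8 yields
$$v\le2(dJ)^{1/4}/J+o(1). \tag{19}$$

*Posterior probabilities.* Let $\varpi_i$ be the posterior probability that pair $i$ was chosen, and put $Y=\sum_i(\varpi_i-\frac12)_+$. Within one group, $\varpi_i=\Lambda_i/\sum_{i'}\Lambda_{i'}$, and the mixture has density $d^{-1}\sum_i\Lambda_i$ with respect to $P_\delta^{\otimes d}$. With $S=\Lambda_2+\dots+\Lambda_d$, it follows that
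$$EY/k=\tfrac12E_\delta(\Lambda_1-S)_+ ,$$
where the left side is computed under the mixture.

If $d\le J$, then $v=o(1)$ by (19), and $E_\delta(\Lambda_1-S)_+\le E_\delta|\Lambda_1-\Lambda_2|\le\sqrt{2v}=o(1)$. If $d>J$, then $v\le1+2\sqrt d$. Splitting according to whether $S<(d-1)/2$ gives
$$E_\delta(\Lambda_1-S)_+\le E_\delta\big[\Lambda_11\{\Lambda_1>\tfrac{d-1}2\}\big]+P_\delta\big(S<\tfrac{d-1}2\big)\le\frac{2(1+v)+4v}{d-1}=o(1).$$
In both cases, $EY/k=o(1)$.

*From FDR to power.* Put $T=\sum_{i\in\mathcal R}\varpi_i$. Then $T\le k$, $T\le|\mathcal R|$ and $T\le|\mathcal R|/2+Y$. Let $F$ be the posterior mean of the false discovery proportion. If $\mathcal R\ne\emptyset$, then $F=1-T/|\mathcal R|\ge\frac12-Y/|\mathcal R|$, and therefore
$$kF\ge TF\ge T/2-Y .$$
This inequality also holds if $\mathcal R=\emptyset$. The prior mean of the power is thus $ET/k\le2\alpha+2EY/k=2\alpha+o(1)$. Some process in the support of the prior has power no greater than this mean. ∎

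### B.2 Upper bounds

The constants $C$ below do not depend on $A$.

*Proof of Theorem 1(ii).* On $\mathcal E\cap\{y_i>0\}$, apply Proposition 5 with $\mathcal C=\{i\}$ and $r=a_1$. If $i\in\mathcal H_0$, then $\zeta_i\le Ca_1$. For large $A$, part (c) and Chebyshev's inequality bound the rejection probability by $C/A^2+o(1)$.

Now let $f\in\mathcal G$ and $i\in\mathcal H(2Aa_1)$. By the last assertion of Proposition 4, $\Delta_i\le a_1$ with probability $1-o(1)$. On this event and $\mathcal E$, both $y_i$ and $\zeta_i$ are at least $(2A-C)a_1$. The probability of not rejecting is therefore at most $C/A^2+o(1)$. Choosing $A$ large proves both claims. ∎

*Proof of Theorem 3.* (i) For large $n$, the set $\mathcal C$ and the resolution $r=r_{\hat k}$ satisfy the conditions of Proposition 5.

*FDR.* Let $f\in\mathcal F$, and work on $\mathcal E$ with $\mathcal C\ne\emptyset$. For large $A$, every null candidate has $y_i-\zeta_i\ge(A-C)r\ge Ar/2$. Hence
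$$|\mathcal C\cap\mathcal H_0|/|\mathcal C|\le4D/(A^2\tau).$$
If $D\le2A\tau$, the false discovery proportion is at most $8/A$.

If $D>2A\tau$, Step 4 makes a rejection only when $|\hat D-D|\ge D/2$. By Proposition 5(c), the conditional probability that this occurs together with $\mathcal E'$ is at most $C(\tau/D+\sqrt{\tau/D})\le C/\sqrt A$. Altogether,
$$\mathrm{FDR}_f\le C/\sqrt A+o(1).$$

*Power.* Let $f\in\mathcal G$, $\mu\ge4Ar_k$ and $k'=|\mathcal H(\mu)|\ge k$, and work on $\mathcal E$. A pair $i\in\mathcal H(\mu)$ with $y_i<\mu/2$ has $C\Delta_i\ge\mu/2$. Proposition 4(c), applied to $S=\mathcal H(\mu)$, bounds the number of such pairs by
$$Ck'b_{k'}^2/\mu^2\le Ck'/A^2 .$$

For large $A$, at least $\lceil k/2\rceil$ pairs of $\mathcal H(\mu)$ remain. For large $n$, each of them satisfies $y_i\ge2Ar_k\ge Ar_{\lceil k/2\rceil}$. Hence $\hat k\ge\lceil k/2\rceil$, and all the remaining pairs are candidates.

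Proposition 5(b) and Proposition 4(c), now with $S=\mathcal C$, give $D\le C\tau$. By Proposition 5(c) and Markov's inequality, Step 4 discards the candidates with probability at most $C/A+o(1)$. Thus
$$\mathrm{Pow}_f(\mu)\ge1-C/A-o(1).$$
Choosing $A$ large proves (i).

(ii) Let $f\in\mathcal G$ and work on $\mathcal E$. A null candidate satisfies $C\Delta_i\ge y_i\ge Ab_{\hat k}$. By Proposition 4(c) with $S=\mathcal C$, there are at most $C\hat k/A^2$ of them. Hence $\mathrm{FDR}_f\le C/A^2+o(1)$. The power argument in (i) applies with $b_j$ in place of $r_j$, and without the part concerning Step 4. ∎
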